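\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sstar}{\sigma_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hp}{\widehat p}
\newcommand{\hS}{\widehat S}
\newcommand{\hE}{\widehat E}
\newcommand{\hN}{\widehat N}
\newcommand{\bR}{\mathbf R}

\title{Pooled AIVAT: Optimal Certified Evaluation of Black-Box Agents,\\
Quadratically Cheaper Near Equilibrium}
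\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced agent evaluation removes the luck of a move only when the
probabilities behind that move are known. For humans and hosted language models
they are not, and certifying a win rate to $\pm\eps$ by existing methods takes
order $1/\eps^2$ hands. We show that this cost can be avoided for strong agents,
and we determine the optimal cost. Pooled AIVAT replaces each unknown action
distribution by its frequencies in the hands being scored, and remains exactly
unbiased. For any timeable game with payoffs in $[0,1]$ and $N$ unknown action
probabilities, we build a finite-sample confidence sequence that is valid for
every strategy profile. At error level $\alpha$, with $L=\log(4/\alpha)$, it stops
after at most $(2+\eta)\sstar^2L/\eps^2+O_\eta((\sqrt{NL}+L)/\eps)$ hands in
expectation, with no dependence on depth. Here $\sstar^2$ is the efficient
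variance, and the constant $2\sstar^2$ is optimal in every game. In two-player
zero-sum games, $\sstar^2$ is at most twice the equilibrium gap $\gamma$ of the
two agents. The minimax cost of certification is
\[
 \Theta\Bigl(\min\Bigl\{\frac{L}{\eps^2},\
 \frac{\gamma L}{\eps^2}+\frac{\sqrt{NL}+L}{\eps}\Bigr\}\Bigr).
\]
Two unknown agents within $O(\eps)$ of equilibrium can therefore be compared in
$O(1/\eps)$ hands. Every method that bets one hand at a time, including the
AV-AIVAT certificate with any value function, needs $\Omega(1/\eps^2)$ hands even
at an equilibrium of Kuhn poker.
\end{abstract}

\section{Introduction}

The price of comparing two agents is the number of hands they must play. Li, Chen
and Huang \citep{li2026} lower this price with AV-AIVAT, which feeds
AIVAT-corrected payoffs \citep{burch2018} into a confidence sequence (CS) and
learns the value function as the match proceeds. Their interface requires the
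action distribution at every corrected node to be known. A human cannot supply
that distribution, and a language model that samples a hidden chain of reasoning
does not expose it. The loss can be large. On the Pluribus data, Kim and Sandholm
\citep[Table~3]{kim2026} list standard errors of 88 milli-big-blinds per hand for
raw payoffs, 75 for their weighted estimator without access to the agent's
strategy, and 25 for AIVAT with access.

It is natural to regard the remaining noise as irreducible. The unbiased
estimators of a single hand have been completely described
\citep{zinkevich2006}, and in matching pennies between two unknown players the
only one is the raw payoff. Yet suppose the players choose signs $a_t,b_t$ and the
payoff is $a_tb_t$. The product of averages $\bar a\,\bar b$ over $n$ hands is
also unbiased. At equilibrium its variance is $1/n^2$, whereas the average payoff
has variance $1/n$. The gain comes from a rule of the game: the second player
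cannot see $a_t$, so her choice in one hand could equally have been made in any
other.

This example raises three questions. Does it extend to arbitrary game trees, with
an exact certificate? When does it save hands? Can any method do better?

\textbf{First, unknown action distributions can be replaced by in-sample
frequencies.} Pooling the actions taken at an information set across a batch of
hands gives an unbiased correction at every node
(Proposition~\ref{prop:unbiased}). The corrected payoffs are dependent, but they
obey an empirical-Bernstein inequality that needs only the range of the raw payoff
(Theorem~\ref{thm:valid}). The leading term of the stopping time is governed by a
variance $\sstar^2$ that can be far below that of AV-AIVAT with an oracle value
function (Theorem~\ref{thm:stop}).

\textbf{Second, stronger agents are cheaper to evaluate.} A decision contributes
to $\sstar^2$ only if the player mixes among actions whose values differ
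\emph{given her own information}. Equilibrium players never do this. More
generally $\sstar^2\le2\gamma$, where $\gamma$ is the total amount the two agents
could gain by best responding (Theorem~\ref{thm:gap}). The evaluator need not know
$\gamma$, solve the game, or trust that the agents are strong.

\textbf{Third, the resulting cost is optimal.} Its leading constant is optimal at
every profile of every game (Theorem~\ref{thm:local}). Its joint dependence on
precision, confidence, game size and equilibrium gap is minimax optimal, with no
logarithmic slack (Theorem~\ref{thm:minimax}). Hand-by-hand betting cannot reach
it (Theorem~\ref{thm:hand}).

\paragraph{Contributions.}
\begin{itemize}
\item An exact anytime-valid evaluation protocol for any number of black-box
players, with a depth-free bound on its expected stopping time.
\item The minimax cost of certified evaluation in zero-sum games, which falls from
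order $1/\eps^2$ to order $1/\eps$ as play approaches equilibrium.
\item A stability inequality for value functions (Lemma~\ref{lem:stab}) that
drives both the upper and the lower bounds. It also gives a tabular
variance-regret rate, which \citep{li2026} left open.
\end{itemize}

\section{Related Work}

\paragraph{Variance reduction for agent evaluation.}
DIVAT \citep{billings2006}, advantage sums \citep{zinkevich2006}, learned value
functions \citep{white2009}, imaginary observations \citep{bowling2008} and AIVAT
\citep{burch2018} assign each hand an unbiased score of its own. Imaginary
observations average over a player's private information, as pooling does, but
they use that player's strategy to do so. Kim and Sandholm \citep{kim2026}
reweight per-hand scores, and show that fitting the value function to the scored
hands can invalidate inference. Our value function is fixed before each batch.
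Only the action frequencies are taken from it.

\paragraph{Estimated policies and efficiency.}
Estimated propensities are known to improve on true ones in causal inference and
policy evaluation \citep{hahn1998,hanna2019}. Efficiency bounds and asymptotically
efficient estimators are available for tabular decision processes \citep{yin2020}
and for off-policy evaluation in zero-sum Markov games \citep{abe2020}. Our
$\sstar^2$ is the Cram\'er--Rao variance of the present model, and its formula is
of the same kind. The new points are its control by the equilibrium gap and its
attainment by an exact certificate with an optimal second-order term.

\paragraph{Confidence sequences.}
Exact CSs for bounded means are usually built from supermartingales
\citep{howard2021,waudby2024}, as in \citep{li2026}. Ramdas et al.\
\citep{ramdas2022} showed that such supermartingales can be powerless against a
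composite null, because they remain valid when the null law is switched between
observations. Theorem~\ref{thm:hand} uses this idea. The matching-pennies
estimator is a degenerate U-statistic \citep{hoeffding1948}, and asymptotic CSs
for U-statistics appear in \citep{cai2026,licai2026}. Our guarantees hold in
finite samples, and the degeneracy is produced by a learned value function on a
tree of arbitrary depth.

\paragraph{Proof techniques.}
We use the transportation method \citep{blm2013}, Agrawal's multinomial bound
\citep{agrawal2020}, and Stein's two-stage sampling \citep{stein1945}. Hellinger
distances have been used to compare the values of two models with only logarithmic
dependence on the horizon \citep{wang2025}. Lemma~\ref{lem:stab} compares their
entire value martingales, by a potential argument in the style of Bellman-function
proofs of Carleson embedding \citep{ntv1999}. The random-sign construction in our
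minimax lower bound is Paninski's \citep{paninski2008}, and the expression
$\sqrt{NL}+L$ is familiar from identity testing \citep{diakonikolas2018}.

\section{Preliminaries}

\subsection{Sequential agent evaluation}

A game is a finite tree with root $\emptyset$ and a payoff $X\in[0,1]$ at each
leaf. Payoffs in $[-B,B]$ are handled by rescaling. At a nonterminal node $h$ an
action is drawn from a kernel $p_h$. The evaluator knows the tree, the payoffs,
and the kernels at the \emph{known} nodes. These are the chance nodes, the nodes
with one action, and the nodes of any player who discloses her strategy.

The other nodes are partitioned into information sets $I\in\mathcal I$. All
$h\in I$ share an action set $A(I)$ and an unknown kernel $p_h=p_I$. A
\emph{profile} $p$ is any choice of these kernels. We assume that the nodes of each
information set have the same depth. Timeable games \citep{jakobsen2016}, poker
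among them, take this form after inserting single-action nodes.

As in \citep{li2026}, the agents are fixed and the evaluator sees complete,
independent hands $\omega_1,\omega_2,\dots$. Write $P$ for the law of a hand,
$P(I)$ for the probability of reaching $I$, and $\mu=\mu(p)=\E X$. With
$k_I=|A(I)|-1$, the size of the model and its effective size after $t$ hands are
\[
 N=\sum_{I\in\mathcal I}k_I,\qquad
 N_t=\sum_{I\in\mathcal I}k_I\min\{1,tP(I)\}\le N .
\]
A \emph{valid CS} is an adapted sequence of intervals $\CI_t$, with half-widths
$w_t$, such that $\Prob(\forall t:\mu(p)\in\CI_t)\ge1-\alpha$ for \emph{every}
profile $p$. We put
\[
 \tau(\eps)=\inf\{t:w_t\le\eps\},\qquad L=\log(4/\alpha).
\]
The letters $c,C$ denote positive universal constants.

\subsection{AIVAT corrections}

For a function $f$ on nodes, $f_h$ is the vector $(f(h\cdot a))_a$. A sum over
$h\in\omega$ runs over the nonterminal nodes of the hand, and $a_h$ is the action
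taken at $h$. The corrected payoff used in \citep{li2026} is
\begin{equation}\label{eq:aivat}
 X+\sum_{h\in\omega,\ h\text{ known}}\bigl(\ip{p_h}{v_h}-v(h\cdot a_h)\bigr)
\end{equation}
for a value function $v$. Let $V^q(h)$ be the expected payoff from $h$ when play
follows kernels $q$. The oracle value function is $V=V^p$.

\subsection{The two sources of variance}

For $P(I)>0$, condition on reaching $I$ and let $h$ be the node reached. Define
\[
 Q_I=\E[V_h\mid I],\qquad
 \kappa_I=\E[\Var_{p_I}(V_h-Q_I)\mid I],\qquad
 \sstar^2=\sum_{I\in\mathcal I}P(I)\Var_{p_I}(Q_I).
\]
Thus $Q_I$ lists the action values as the player at $I$ sees them, and $\kappa_I$
measures how her action interacts with what she cannot see. Note that
$\kappa_I=\E[\Var_{p_I}(V_h)\mid I]-\Var_{p_I}(Q_I)\le1/4$. With the oracle value
function, \eqref{eq:aivat} has variance $\sstar^2+\sum_IP(I)\kappa_I$. Pooling
removes the second term to first order.

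We write $d(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance between two
probability vectors.

\section{The Pooled AIVAT Protocol}

Fix a \emph{model} $q$, which is any profile, and put $v=V^q$. Then play a batch of
$n$ hands. Let $n_I$ be the number of visits to $I$, let $\hp_I$ be the empirical
distribution of the actions taken there, and let $\bar v_I$ be the average of $v_h$
over those visits. Set $\hp_h=\hp_I$ for $h\in I$, and $\hp_h=p_h$ at known nodes.
The pooled estimator corrects every node:
\begin{equation}\label{eq:pooled}
 Y_t=X_t+\sum_{h\in\omega_t}\bigl(\ip{\hp_h}{v_h}-v(h\cdot a_{t,h})\bigr),
 \qquad \hmu=\frac1n\sum_{t=1}^nY_t .
\end{equation}
Its error is certified by three observable sums over the visited information sets:
\[
 \hS=\sum_In_I\Var_{\hp_I}(\bar v_I),\qquad
 \hE=\sum_In_I\,d^2(\hp_I,q_I),\qquad
 \hN=\sum_I\min\{n_I,k_I\}.
\]
They measure variance, model misfit and the number of fitted frequencies. For
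$\eta\in(0,1]$, a bet $0<\lambda\le\eta/376$ and a level $\ell>0$, the batch
interval is
\begin{equation}\label{eq:interval}
 \Bigl[\hmu\pm\frac{\ell+\lambda^2U}{\lambda n}\Bigr],\qquad
 U=\frac{1+\eta}{2}\,\hS+\frac{47^2}{\eta}(\hE+\hN).
\end{equation}
Computing it takes one traversal of the tree for $v$ and time linear in the size of
the vectors $v_h$ along the hands. The \emph{empirical model} of a batch uses
$\hp_I$ where $n_I>0$ and the uniform distribution elsewhere.

Algorithm~\ref{alg:main} is for a given target precision. Between reports, the most
recent interval stays in force.

\begin{algorithm}[ht]
\caption{Pooled AIVAT with target half-width $\eps$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\alpha\in(0,1)$ and $\eps,\eta\in(0,1]$; the initial interval is $[0,1]$
\FOR{$j=1,2,\dots$}
\STATE $\ell\leftarrow\log(2^{j+1}/\alpha)$, \
 $m\leftarrow\lceil\sqrt{(N+\ell)\ell}/\eps\rceil$, \
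 $\zeta\leftarrow(700/\eta)\sqrt{(N+\ell)/m}$
\STATE play $m$ new hands and let $q$ be their empirical model
\STATE play $m$ new hands, compute their statistic $\hS'$ with model $q$, and set
 $s\leftarrow(\hS'/m)^{1/2}+\zeta$
\STATE $n\leftarrow\max\{m,\lceil2(1+\eta)s^2\ell/\eps^2\rceil\}$, \
 $\lambda\leftarrow\sqrt{2\ell/((1+\eta)s^2n)}$
\STATE play $n$ new hands and report \eqref{eq:interval}; stop if its half-width is
 at most $\eps$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without a target, use the \emph{doubling schedule}. Batch $j=0,1,\dots$ has $2^j$
hands. For $j\ge1$, score it with the empirical model of batch $j-1$, taking
$\eta=1$ and $\ell=\log(2j(j+1)^2/\alpha)$. Report the narrowest of $[0,1]$ and the
intervals \eqref{eq:interval} with $\lambda=2^{-i}/376$, $0\le i\le j$.

\section{Theory}

Each result is followed by the idea of its proof. Complete proofs are in
Appendices~\ref{app:valid}--\ref{app:lower}.

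\subsection{Validity: Action Frequencies Suffice}

\begin{proposition}[Exact unbiasedness]\label{prop:unbiased}
For every profile, model and batch size, $\E\hmu=\mu$. If $q=p$, then
\[
 \Var(\hmu)=\frac{\sstar^2}{n}+\frac1{n^2}\sum_I\kappa_I\,\Prob(n_I\ge1).
\]
\end{proposition}

The estimator \eqref{eq:aivat} pays $\kappa_I$ at every visit to $I$. Pooling pays
it once per batch.

\begin{theorem}[Pooled empirical-Bernstein inequality]\label{thm:valid}
For every profile $p$, model $q$, batch size $n$, $\eta\in(0,1]$ and
$|\lambda|\le\eta/376$,
\[
 \E\exp\bigl(\lambda n(\hmu-\mu)-\lambda^2U\bigr)\le1 .
\]
Hence \eqref{eq:interval} misses $\mu$ with probability at most $2e^{-\ell}$, and
both Algorithm~\ref{alg:main} and the doubling schedule give valid CSs.
\end{theorem}

The main tool is the next lemma. Let $r=(r_h)$ be arbitrary kernels, not
necessarily constant on information sets, and let $R$ be the resulting law of a
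hand. Define
\[
 \|f\|_r^2=\E_R\sum_{h\in\omega}\Var_{r_h}(f_h),\qquad
 D_r(p,q)^2=\E_R\sum_{h\in\omega}d^2(p_h,q_h).
\]

\begin{lemma}[Depth-free stability of value functions]\label{lem:stab}
For any kernels $r$ and $q$ on any finite tree with payoffs in $[0,1]$,
\[
 \|V^r-V^q\|_r\le13\,D_r(r,q).
\]
\end{lemma}

\paragraph{Proof mechanism.}
The error $n(\hmu-\mu)$ has two parts. One is a martingale when the whole batch is
revealed one depth at a time. The other is a sum of independent, unobservable
terms, whose range can grow with the depth. We bound the mean of both parts under
an arbitrary change of measure. Lemma~\ref{lem:stab}, applied with the changed
measure as $R$, controls the second part without reference to its range.

\begin{remark}[Variance regret of AV-AIVAT]
With $v=V^q$, the error of \eqref{eq:aivat} is the sum of the martingale increments
of $V$ at unknown nodes and of $V-v$ at known nodes. These are orthogonal, so the
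variance exceeds the oracle's by at most $\|V-v\|_p^2$. If $q$ is the empirical
model of $t$ earlier hands, Lemma~\ref{lem:stab} and \eqref{eq:pilot} below bound
the expected excess by $338N_t/t$. The expected variance regret over $t\ge2$ hands
is thus $O(N\log t)$, however rarely some information set is reached.
\end{remark}

\subsection{How Many Hands? The Stopping Time}

\begin{theorem}[Cost of certification]\label{thm:stop}
In every game and at every profile:
\begin{enumerate}
\item Algorithm~\ref{alg:main} satisfies
\[
 \E\tau(\eps)\le2(1+\eta)^3\,\frac{\sstar^2L}{\eps^2}
 +\frac{C}{\eta^3}\cdot\frac{\sqrt{NL}+L}{\eps}.
\]
\item With $L_t=L+\log\log(3t)$, the doubling schedule satisfies, for all $t\ge1$,
\[
 \E w_t\le C\Bigl(\sstar\sqrt{\frac{L_t}{t}}+\frac{\sqrt{N_tL_t}+L_t}{t}\Bigr).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof mechanism.}
A model learned from $m$ hands has squared Hellinger error of order $N/m$. Since
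the estimator is unbiased, this error is added to the variance $\sstar^2$ and not
to the width. The resulting cost $m+(\sstar^2+N/m)L/\eps^2$ is balanced at
$m=\sqrt{NL}/\eps$.

\subsection{Strong Agents: Variance Is Bounded by the Equilibrium Gap}

By a \emph{zero-sum game} we mean a game as above with two players who have perfect
recall, player 1 maximizing $X$ and player 2 minimizing it. The \emph{equilibrium
gap} of $p=(p_1,p_2)$ is
\[
 \gamma(p)=\max_{p_1'}\mu(p_1',p_2)-\min_{p_2'}\mu(p_1,p_2').
\]
It is the sum of the two agents' exploitabilities.

\begin{theorem}[Variance and exploitability]\label{thm:gap}
In every zero-sum game, $\sstar^2\le2\gamma(p)$. Consequently
Algorithm~\ref{alg:main} with $\eta=1$ satisfies
\[
 \E\tau(\eps)\le C\Bigl(\frac{\gamma(p)L}{\eps^2}+\frac{\sqrt{NL}+L}{\eps}\Bigr).
\]
\end{theorem}

\paragraph{Proof mechanism.}
Charge each decision the value it gives up relative to a best response. A player's
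share of $\sstar^2$ is at most the second moment of her total charge. The charges
are nonnegative and their expected remainder never exceeds one, so this second
moment is at most twice the mean.

\subsection{Lower Bounds: The Cost Is Optimal}

Throughout this subsection $\alpha\le1/8$.

\begin{theorem}[The leading term, in every game]\label{thm:local}
Fix a game and a profile with $\sstar>0$. If $\eps\le\sstar^2/120$, every valid CS
has $\E\tau(\eps)\ge\sstar^2L/(160\eps^2)$. Moreover, every family of valid CSs,
even one tuned to $(\eps,\alpha)$ and to this profile, satisfies
\[
 \liminf_{\eps\to0}\ \liminf_{\alpha\to0}\ \frac{\eps^2\,\E\tau(\eps)}{L}\ge2\sstar^2 .
\]
\end{theorem}

Algorithm~\ref{alg:main} with $\eta=\eps^{1/4}$ attains this limit.

\begin{theorem}[Minimax cost of black-box evaluation]\label{thm:minimax}
Let $N\ge3$, $\gamma\in[0,1]$ and $\eps\le1/20$. Let $G$ range over zero-sum games
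with at most $N$ unknown action probabilities. Up to universal constant factors,
\[
 \sup_G\ \inf_{\text{valid CS}}\ \sup_{p:\,\gamma(p)\le\gamma}\E\tau(\eps)
 \ \asymp\
 \min\Bigl\{\frac{L}{\eps^2},\ \frac{\gamma L}{\eps^2}+\frac{\sqrt{NL}+L}{\eps}\Bigr\}.
\]
A single CS attains the upper bound for all $\gamma$.
\end{theorem}

The condition $\gamma(p)\le\gamma$ only specifies where the cost is measured.
Coverage is required at all profiles.

Call a valid CS \emph{hand-by-hand} if it excludes a value $z$ only after a
nonnegative process $M_t(z)$ with $M_0(z)=1$ has reached $1/\alpha$, where $M_t(z)$
is a supermartingale in the filtration of hands under every profile of mean $z$.
This class contains the exact certificate of AV-AIVAT, with any predictable value
functions, enablement rules and bets.

\begin{theorem}[Hand-by-hand betting is quadratically slower]\label{thm:hand}
Let $p$ be an equilibrium of a zero-sum game in which both strategies are unknown.
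Suppose some profile $p'$ has $\mu(p')\ne\mu(p)$ and uses only actions to which $p$
gives positive probability. Then there are $c_p,\eps_p>0$ such that every
hand-by-hand CS has $\E\tau(\eps)\ge c_pL/\eps^2$ at $p$ for all $\eps\le\eps_p$.
\end{theorem}

Every equilibrium of Kuhn poker qualifies. Player 2 bluffs a jack with probability
$1/3$, player 1 calls with a queen with probability between $1/3$ and $2/3$, and
raising both probabilities to one changes the payoff. At these same profiles,
Algorithm~\ref{alg:main} uses $O(L/\eps)$ hands.

\paragraph{Proof mechanisms.}
Theorem~\ref{thm:local} tilts each $p_I$ toward its higher-valued actions, and
Lemma~\ref{lem:stab} bounds the second-order effect. The other two results perturb
both players by $\pm\delta$ with a common sign. This moves the payoff by order
$\delta^2$ whichever sign is used, and averaging over the sign conceals the
first-order change.

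\section{Discussion}

Certification can be much cheaper than learning how the agents play. In matching
pennies, estimating either strategy to accuracy $\eps$ takes order $1/\eps^2$ hands
at equilibrium, while the payoff is certified in order $1/\eps$.

The results concern rates, and we report no experiments. The constants in
\eqref{eq:interval} are explicit but large, and would need tightening for use at
ordinary match lengths. The estimator itself and Proposition~\ref{prop:unbiased}
involve none of them. Pooling also requires fixed agents and recurring information
sets. Theorem~\ref{thm:minimax} shows that in the worst game no method improves on
the raw average by more than a constant factor once $N$ exceeds $L/\eps^2$. We
therefore claim no quadratic gain for full no-limit hold'em at current match
lengths. Whether the structure of poker allows $N$ to be replaced by the number of
public states remains open.

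\section{Conclusion}

An evaluator does not need an agent's action probabilities to remove the luck of
its mixing. To first order, the only noise that cannot be removed comes from mixing
among actions of unequal value, and in zero-sum games it is bounded by
exploitability. Pooled AIVAT reaches this limit with an exact certificate and a
minimax-optimal overhead.

\appendix

\section{Proofs of Validity}\label{app:valid}

\subsection{Elementary facts}

Let $p,q$ be probability vectors and $d=d(p,q)$. Then $d^2\le2$,
$d^2\le\KL(p\|q)$, and the total variation distance is at most $d$. If $f$ takes
values in an interval of length $\beta$, then
\begin{equation}\label{eq:hell}
 |\ip{q-p}{f}|\le2d\,\sd_p(f)+\beta d^2,\qquad
 |\sd_q(f)-\sd_p(f)|\le\beta d .
\end{equation}
To see this, center $f$ under $p$, so that $|f|\le\beta$. The first bound follows
from $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and Cauchy--Schwarz. The
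second follows from $\sd_q(f)\le\|\sqrt q f\|_2\le\|\sqrt pf\|_2+\beta d$ and
symmetry.

For any kernels $r$ and node function $f$, telescoping along the hand gives
\begin{equation}\label{eq:tele}
 \E_R\sum_{h\in\omega}\bigl(\ip{r_h}{f_h}-f(h)\bigr)=\E_Rf(\text{leaf})-f(\emptyset).
\end{equation}
The case $f=V^q$ is the performance-difference identity
\begin{equation}\label{eq:pdl}
 \mu(r)-\mu(q)=\E_R\sum_{h\in\omega}\ip{r_h-q_h}{V^q_h}.
\end{equation}

We will reveal a batch \emph{by depth}. Given all hands up to their nodes of depth
$j$, the count $n_I$ and the vector $\bar v_I$ are determined for every $I$ of depth
$j$. The actions taken next are independent across hands, and have law $p_I$ at $I$.

\subsection{Proof of Lemma~\ref{lem:stab}}

Put $\Delta=V^r-V^q$ and $u=V^r-1/2$. Then $|\Delta|\le1$, $|u|\le1/2$, and $\Delta$
vanishes at the leaves. At a node $h$ write $\bar\Delta=\ip{r_h}{\Delta_h}$ and
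$d=d(r_h,q_h)$, and take all moments under $r_h$. Abbreviate
$\E_R\sum_{h\in\omega}$ to $\E\sum$, and set $D=D_r(r,q)$,
\[
 T^2=\E\sum\Var(\Delta_h),\quad
 G^2=\E\sum\bar\Delta^2\Var(u_h),\quad
 J=\E\sum|\Delta(h)^2-\bar\Delta^2| .
\]
We must show $T\le13D$.

\paragraph{Step 1.}
Identity \eqref{eq:tele} with $f=\Delta^2$ gives
$\E\sum(\Var(\Delta_h)+\bar\Delta^2-\Delta(h)^2)\le0$. Hence $T^2\le J$.

\paragraph{Step 2.}
Coordinatewise, $\Delta_h^2\ge\bar\Delta^2+2\bar\Delta(\Delta_h-\bar\Delta)$. Also
$\ip{r_h}{u_h}=u(h)$, and $\sd(u_h^2)\le\sd(u_h)$ because squaring is 1-Lipschitz on
$[-1/2,1/2]$. Therefore
\[
 \ip{r_h}{\Delta_h^2u_h^2}\ge
 \bar\Delta^2\bigl(u(h)^2+\Var(u_h)\bigr)-2|\bar\Delta|\sd(\Delta_h)\sd(u_h).
\]
Apply \eqref{eq:tele} to $f=\Delta^2u^2$, for which the right side is nonpositive.
By Cauchy--Schwarz,
\[
 G^2\le\E\sum u(h)^2\bigl(\Delta(h)^2-\bar\Delta^2\bigr)+2GT\le J/4+2G\sqrt J .
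\]
Thus $G\le(1+\sqrt5/2)\sqrt J\le2.12\sqrt J$.

\paragraph{Step 3.}
Let $b=\Delta(h)-\bar\Delta=\ip{r_h-q_h}{V^q_h}$. Then $|b|\le d$, and
\eqref{eq:hell} gives $|b|\le2d(\sd(u_h)+\sd(\Delta_h))+d^2$. So
\[
 |\Delta(h)^2-\bar\Delta^2|\le2|\bar\Delta||b|+b^2
 \le4d|\bar\Delta|\sd(u_h)+4d\,\sd(\Delta_h)+3d^2 .
\]
Summing, $J\le4D(G+T)+3D^2\le12.5D\sqrt J+3D^2$. This forces $\sqrt J\le13D$, and
Step 1 completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unbiased}}

We have $X=v(\emptyset)+\sum_{h\in\omega}(v(h\cdot a_h)-v(h))$ and
$v(h)=\ip{q_h}{v_h}$. Hence $Y_t=\mu(q)+\sum_{h\in\omega_t}\ip{\hp_h-q_h}{v_h}$, and
\begin{equation}\label{eq:decomp}
 n(\hmu-\mu)=\sum_{t=1}^nW(\omega_t)+M,
\end{equation}
where
\[
 W(\omega)=\mu(q)-\mu+\sum_{h\in\omega}\ip{p_h-q_h}{v_h},\qquad
 M=\sum_In_I\ip{\hp_I-p_I}{\bar v_I}.
\]
By \eqref{eq:pdl} with $r=p$, $\E W=0$. The variable $M$ has one term
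$\bar v_I(a)-\ip{p_I}{\bar v_I}$ for each visit to an information set, where $a$ is
the action taken. When the batch is revealed by depth, and by hand within a depth,
these terms are martingale differences bounded by one. Their conditional variances
sum to
\[
 S=\sum_In_I\Var_{p_I}(\bar v_I).
\]
So $\E M=0$ and $\E M^2=\E S$.

If $q=p$, then $W=0$ and $\bar v_I=\bar V_I$, the average of $V_h$ over the visits
to $I$. Given which hands visit $I$, these vectors $V_h$ are i.i.d.\ with mean
$Q_I$. Since $\Var_{p_I}$ is a quadratic form,
\begin{equation}\label{eq:kappa}
 \E\bigl[n_I\Var_{p_I}(\bar V_I-Q_I)\bigr]=\kappa_I\Prob(n_I\ge1),
\end{equation}
and $\E S=n\sstar^2+\sum_I\kappa_I\Prob(n_I\ge1)$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

We use the variational formula
\begin{equation}\label{eq:dv}
 \log\E e^F=\max_{\bR\ll P^n}\{\E_\bR F-\KL(\bR\|P^n)\}.
\end{equation}
Fix a law $\bR\ll P^n$ on batches, and put
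\[
 K=\KL(\bR\|P^n),\qquad
 H=\sum_In_Id^2(p_I,q_I),\qquad
 \Phi=\sum_In_Id^2(\hp_I,p_I).
\]

\paragraph{The independent part.}
Let $R$ be the marginal law of hand $t$ under $\bR$. Let $r$ be its conditional
action kernels, and $K_t=\KL(R\|P)$. The chain rule for relative entropy gives
$D_r(r,p)^2\le K_t$. Applying \eqref{eq:pdl} to both $\mu(r)-\mu(p)$ and
$\mu(r)-\mu(q)$ yields
\[
 \E_RW=\E_R\sum_{h\in\omega}\ip{r_h-p_h}{(V-v)_h}.
\]
By \eqref{eq:hell} with $\beta=2$ and Cauchy--Schwarz,
$|\E_RW|\le2\sqrt{K_t}\,\|V-v\|_r+2K_t$. Two applications of Lemma~\ref{lem:stab}
and the triangle inequality give
\[
 \|V-v\|_r\le13D_r(r,p)+13D_r(r,q)\le26\sqrt{K_t}+13D_r(p,q).
\]
The quantities $D_r(p,q)^2$ sum over $t$ to $\E_\bR H$. Also $\sum_tK_t\le K$,
because $P^n$ is a product measure. Therefore
\begin{equation}\label{eq:partW}
 \Bigl|\E_\bR\sum_tW(\omega_t)\Bigr|\le26\sqrt{K\,\E_\bR H}+54K .
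\end{equation}

\paragraph{The martingale part.}
Bernstein's moment bound, applied to each increment of $M$, gives
$\E\exp(\pm\theta M-\theta^2S/(2(1-\theta/3)))\le1$ for $0<\theta<3$. Write
$1/\theta=1/3+y$. By \eqref{eq:dv}, $|\E_\bR M|\le K/3+Ky+\E_\bR S/(2y)$ for all
$y>0$. Hence
\begin{equation}\label{eq:partM}
 |\E_\bR M|\le\sqrt{2K\,\E_\bR S}+K/3 .
\end{equation}

\paragraph{Passing to observable quantities.}
Agrawal \citep[Theorem~I.3]{agrawal2020} proves the following. If $\hp$ is the
empirical law of $j$ independent draws from a law $p$ on $k+1$ points, then
$\E\exp(\theta j\KL(\hp\|p))\le(1-\theta)^{-k}$ for $0\le\theta<1$. Take
$\theta=1/2$ and use $d^2\le\min\{2,\KL\}$ to get
$\E\exp(jd^2(\hp,p)/2)\le e^{\min\{j,k\}}$. Revealing the batch by depth then gives
$\E\exp(\Phi/2-\hN)\le1$. By \eqref{eq:dv},
\[
 \E_\bR\Phi\le2(K+\E_\bR\hN).
\]

Let $x,s,e,\nu,\phi$ be the square roots of $K$, $\E_\bR\hS$, $\E_\bR\hE$,
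$\E_\bR\hN$ and $\E_\bR\Phi$. Thus $\phi\le\sqrt2(x+\nu)$. The second bound in
\eqref{eq:hell} and the triangle inequality give $\sqrt{\E_\bR S}\le s+\phi$ and
$\sqrt{\E_\bR H}\le e+\phi$. From \eqref{eq:decomp}, \eqref{eq:partW} and
\eqref{eq:partM},
\begin{align*}
 |\E_\bR\,n(\hmu-\mu)|
 &\le\sqrt2\,xs+26xe+(26+\sqrt2)x\phi+(54+\tfrac13)x^2\\
 &\le\sqrt2\,xs+x(26e+39\nu)+94x^2\\
 &\le\sqrt2\,xs+47x\sqrt{e^2+\nu^2}+94x^2 .
\end{align*}
After multiplication by $|\lambda|\le\eta/376$, these three terms are at most
\[
 \frac{x^2}{1+\eta}+\frac{1+\eta}2\lambda^2s^2,\qquad
 \frac{\eta x^2}4+\frac{47^2}{\eta}\lambda^2(e^2+\nu^2),\qquad
 \frac{\eta x^2}4,
\]
respectively. Since $1/(1+\eta)+\eta/2\le1$, we obtain
$\E_\bR[\lambda n(\hmu-\mu)-\lambda^2U]\le K$. As $\bR$ was arbitrary,
\eqref{eq:dv} proves the inequality.

\paragraph{Coverage.}
Markov's inequality at $\pm\lambda$ gives the error probability $2e^{-\ell}$. In
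both schedules $q$, $n$ and the candidate bets are fixed before the scored batch, so
this bound holds conditionally on the past. The bet in Algorithm~\ref{alg:main} is
admissible, since $\lambda\le\sqrt{2\ell/(\zeta^2m)}\le\sqrt2\,\eta/700$. Its error
probabilities sum to at most $\sum_j\alpha2^{-j}=\alpha$. For the doubling schedule,
a union bound over batches and bets gives $\sum_j\alpha/(j(j+1))=\alpha$. \qed

\section{Proofs for the Stopping Time}\label{app:stop}

Here $\|\cdot\|_{L^2}$ denotes the root mean square of a random variable.

\begin{lemma}\label{lem:width}
Let $q$ be the empirical model of $m\ge1$ hands, and use it to score $n\ge m$ new
hands. Put $\rho^2=N_m/m$. Averaging over both batches,
\[
 \E(\hE+\hN)\le7n\rho^2,\qquad
 \bigl\|(\hS/n)^{1/2}-\sstar\bigr\|_{L^2}\le21\rho .
\]
If $n\ge m$ is instead chosen from earlier hands, including those that define $q$,
the second bound still holds, and $\E[(\hE+\hN)/n]\le7\rho^2$.
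\end{lemma}

\begin{proof}
We prove the version with random $n$. Given $j\ge1$ visits to $I$, the actions there
are i.i.d. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ then gives
$\E d^2(\hp_I,p_I)\le k_I/j$. If $m_I$ is the number of visits in the first batch, it
follows that $\E[d^2(p_I,q_I)\mid m_I]\le2k_I/(m_I+1)$, also when $m_I=0$. Since
$m_I$ is binomial, $\E[1/(m_I+1)]\le\min\{1,1/(mP(I))\}$. Hence
\begin{equation}\label{eq:pilot}
 \E D_p(p,q)^2=\sum_IP(I)\,\E d^2(p_I,q_I)\le2N_m/m .
\end{equation}

In each estimate below, first condition on $q$ and $n$, and use $N_n/n\le\rho^2$.
We get $\E[H/n]\le2\rho^2$, $\E[\Phi/n]\le\rho^2$ and $\E[\hN/n]\le\rho^2$. Thus
$\E[\hE/n]\le(1+\sqrt2)^2\rho^2\le6\rho^2$, which proves the first claim.

For a family of vectors $f=(f_I)$, define the seminorm
$[f]=(n^{-1}\sum_In_I\Var_{p_I}(f_I))^{1/2}$. We pass from $(\hS/n)^{1/2}$ to
$\sstar$ in four steps.
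\begin{enumerate}
\item By \eqref{eq:hell}, $\E((\hS/n)^{1/2}-[\bar v])^2\le\E[\Phi/n]\le\rho^2$.
\item By convexity of the variance, Lemma~\ref{lem:stab} and \eqref{eq:pilot},
$\E([\bar v-\bar V]^2)\le\E\|v-V\|_p^2\le338\rho^2$.
\item By \eqref{eq:kappa}, $\E([\bar V-Q]^2)\le\rho^2/4$.
\item A binomial variable $B$ of mean $y$ has $\E(\sqrt B-\sqrt y)^2\le\min\{1,2y\}$.
So
\[
 \E([Q]-\sstar)^2\le\E\,\frac1n\sum_I\Var_{p_I}(Q_I)
 \bigl(\sqrt{n_I}-\sqrt{nP(I)}\bigr)^2\le\rho^2/2 .
\]
\end{enumerate}
The second claim follows because $1+\sqrt{338}+1/2+1/\sqrt2<21$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}

\paragraph{Part 1.}
Consider one round. If $U\le(1+\eta)ns^2/2$, then $\lambda^2U\le\ell$, and the
half-width is at most $2\ell/(\lambda n)=\sqrt{2(1+\eta)s^2\ell/n}\le\eps$. By the
definitions of $U$ and $s$, the round can therefore fail to stop only if
\[
 \bigl|(\hS/n)^{1/2}-\sstar\bigr|+\bigl|(\hS'/m)^{1/2}-\sstar\bigr|
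 +47\Bigl(\frac{2(\hE+\hN)}{\eta n}\Bigr)^{1/2}>\zeta .
\]
By Lemma~\ref{lem:width}, the left side has root mean square at most
$(42+47\sqrt{14/\eta})\rho\le218\sqrt{N/(\eta m)}$. By Markov's inequality the round
fails with probability at most $\eta(218/700)^2\le\eta/10$.

The same lemma gives $\|s\|_{L^2}\le\sstar+2\zeta$, so
$\E s^2\le(1+\eta)\sstar^2+8\zeta^2/\eta$. The choice of $m$ gives
$\zeta^2\ell/\eps^2\le(700/\eta)^2\sqrt{(N+\ell)\ell}/\eps$. A round uses at most
$3m+1+2(1+\eta)s^2\ell/\eps^2$ hands, and $\ell\le jL$ in round $j$. So round $j$, if
played, has expected length at most
\[
 j\Bigl(2(1+\eta)^2\frac{\sstar^2L}{\eps^2}
 +\frac C{\eta^3}\cdot\frac{\sqrt{NL}+L}\eps\Bigr).
\]
Rounds use disjoint hands, and round $j$ is played with probability at most
$(\eta/10)^{j-1}$. Finally, $\sum_jj(\eta/10)^{j-1}=(1-\eta/10)^{-2}\le1+\eta$.

\paragraph{Part 2.}
The bound is trivial for $t<3$. Otherwise the last completed batch has size
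$n=2^j\in[t/4,t]$ with $j\ge1$, and $\ell\le CL_t$. Lemma~\ref{lem:width} with
$m=n/2$ gives $u:=\E U\le C(n\sstar^2+N_t)$. For each bet on the grid,
$\E w_t\le(\ell/\lambda+\lambda u)/n$.

If $\sqrt{\ell/u}$ lies above the grid, the largest bet gives $\E w_t\le752\ell/n$.
If it lies within the range of the grid, a bet within a factor of two of it gives
$\E w_t\le3\sqrt{u\ell}/n$. If it lies below the grid, then
$\sqrt{u\ell}/n\ge376\ell\ge w_t$. In each case $\E w_t\le C(\sqrt{u\ell}+\ell)/n$.
\qed

\section{Proof of Theorem~\ref{thm:gap}}

Let $\gamma_1=\max_{p_1'}\mu(p_1',p_2)-\mu$. Let
$\sigma_1^2=\sum_IP(I)\Var_{p_I}(Q_I)$, summed over all information sets of player 1
with $P(I)>0$. It suffices to prove $\sigma_1^2\le2\gamma_1$. The same argument then
applies to player 2 with payoff $1-X$, and the two regrets sum to $\gamma(p)$.

By perfect recall, the conditional law of the node reached in such a set $I$ does not
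depend on player 1's strategy. Choose a best response to $p_2$ by backward induction
over her information sets, and let $V^\circ$ be the resulting value function. Put
$Q_I^\circ=\E[V^\circ_h\mid I]$ and
$V_I^\circ=\E[V^\circ(h)\mid I]=\max_aQ^\circ_I(a)$. Define the charge
\[
 \Lambda_I(a)=V_I^\circ-Q_I^\circ(a)\ge0,
\]
and let $\Lambda$ be the sum of her charges along the hand.

Telescope $V^\circ$ along a hand drawn from $P$. Moves of chance and of player 2
contribute zero in expectation. A move $a'$ of player 1 at $I'$ contributes
$-\Lambda_{I'}(a')$ in expectation given $(I',a')$. Starting at the root gives
$\E\Lambda=\gamma_1$. By perfect recall, if one node of $I'$ follows $(I,a)$ then all
its nodes do. So the same calculation applies conditionally on $(I,a)$, and gives
\begin{equation}\label{eq:future}
 \E[\text{charges at $I$ and later}\mid I,a]=V_I^\circ-Q_I(a)\le1 .
\end{equation}
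Let $\Lambda^{(1)},\Lambda^{(2)},\dots$ be the successive charges in a hand. By
\eqref{eq:future},
\[
 \E\Lambda^2\le2\,\E\sum_j\Lambda^{(j)}\sum_{i\ge j}\Lambda^{(i)}
 \le2\,\E\Lambda=2\gamma_1 .
\]

Let $g_I=Q_I-\ip{p_I}{Q_I}$, and let $\varphi$ be the sum of $g_I(a)$ over her
decisions in the hand. Its terms are martingale differences, so
$\E\varphi^2=\sigma_1^2$. The charges before $I$ are determined by $I$, again by
perfect recall. With \eqref{eq:future}, this shows that $\E[\Lambda\mid I,a]+Q_I(a)$
does not depend on $a$. Hence
\[
 \E[\varphi\Lambda]=\sum_IP(I)\sum_ap_I(a)g_I(a)\,\E[\Lambda\mid I,a]=-\sigma_1^2 .
\]
Cauchy--Schwarz gives $\sigma_1^2\le\E\Lambda^2\le2\gamma_1$. The bound on the
stopping time follows from Theorem~\ref{thm:stop}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We may assume $\E\tau<\infty$, where $\tau=\tau(\eps)$. Put $n=\lfloor8\E\tau\rfloor$
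and $\mathcal A=\{\tau\le n,\ \mu(p)\in\CI_\tau\}$. Markov's inequality and validity
give $P^n(\mathcal A)\ge3/4$. Suppose a law $\mathbf Q$ on $n$ hands has
$\mathbf Q(\mathcal A)\le\alpha$. Since $\alpha\le1/8$, data processing gives
\begin{equation}\label{eq:test}
 \KL(P^n\|\mathbf Q)\ge\tfrac34\log(1/\alpha)-\log2\ge L/4 .
\end{equation}
Validity ensures $\mathbf Q(\mathcal A)\le\alpha$ whenever $\mathbf Q$ is a mixture of
$n$-hand laws of profiles $p'$ with $|\mu(p')-\mu(p)|>2\eps$. Independent
randomization by the evaluator does not affect these statements.

\subsection{Proof of Theorem~\ref{thm:local}}

Let $g_I=Q_I-\ip{p_I}{Q_I}$, with $g_I=0$ if $P(I)=0$. For $|\theta|<1$ define the
profile $p^\theta_I=p_I(1+\theta g_I)$, with law $P^\theta$. The inequality
$-\log(1+y)\le-y+y^2/(2(1-|y|))$ gives
\begin{equation}\label{eq:kl}
 \KL(P\|P^\theta)\le K_\theta:=\frac{\theta^2\sstar^2}{2(1-|\theta|)} .
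\end{equation}
The inequality $|\sqrt{1+y}-1|\le|y|$ gives $D_p(p,p^\theta)\le|\theta|\sstar$. By
\eqref{eq:pdl},
\[
 \mu(p^\theta)-\mu=\E\sum_{h\in\omega}\ip{p_h^\theta-p_h}{V^{p^\theta}_h}
 =\theta\sstar^2+\E\sum_{h\in\omega}\ip{p_h^\theta-p_h}{(V^{p^\theta}-V)_h}.
\]
Each nonzero summand on the right is $\theta$ times a covariance with $g_I$. By
Cauchy--Schwarz and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:shift}
 |\mu(p^\theta)-\mu-\theta\sstar^2|\le|\theta|\sstar\|V^{p^\theta}-V\|_p
 \le13\theta^2\sstar^2 .
\end{equation}

Take $\theta=3\eps/\sstar^2\le1/40$. Then $\mu(p^\theta)-\mu>2\eps$ and
$K_\theta\le5\eps^2/\sstar^2$. By \eqref{eq:test}, $n\ge\sstar^2L/(20\eps^2)$, which
proves the first claim.

For the second, fix $\delta\in(0,1/2)$ and take $\theta=(1+\delta)\eps/\sstar^2$. For
small $\eps$, \eqref{eq:shift} gives $\mu(p^\theta)-\mu(p^{-\theta})>2\eps$, so
$\CI_\tau$ misses at least one of these two means. Let
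$t=\lfloor(1-2\delta)\log(1/\alpha)/K_\theta\rfloor$. Let $Z^\pm$ be the
log-likelihood ratio of $P$ to $P^{\pm\theta}$ on $t$ hands. A change of measure and
validity at $p^{\pm\theta}$ give
\[
 \Prob(\tau\le t)\le\sum_\pm
 \Bigl(\alpha^\delta+\Prob\bigl(Z^\pm>(1-\delta)\log(1/\alpha)\bigr)\Bigr).
\]
By \eqref{eq:kl} and the law of large numbers, this tends to zero as $\alpha\to0$. So
$\liminf_{\alpha\to0}\E\tau/L\ge(1-2\delta)/K_\theta$. Multiply by $\eps^2$, let
$\eps\to0$, and then let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
Run Algorithm~\ref{alg:main} with $\eta=1$ at level $\alpha/2$. On the same hands,
form a Hoeffding interval at level $\alpha/2$ from the first $\lceil L/(2\eps^2)\rceil$
raw payoffs. Report whichever available interval is narrower, and apply
Theorem~\ref{thm:gap}.

\paragraph{The game.}
Let $k=\lfloor(N-1)/2\rfloor\ge N/4$. Player 1 either resigns, with payoff 0, or
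continues. If she continues, chance publicly picks one of $k$ tables uniformly. The
players then choose signs $a$ and $b$ without seeing each other's choice, and
$X=(1+ab)/2$. There are $2k+1\le N$ unknown probabilities.

\paragraph{The terms of order $1/\eps$.}
Let $p$ be the equilibrium in which player 1 continues and all signs are uniform. Put
$\delta=\sqrt{5\eps}\le1/2$ and $\beta=\operatorname{artanh}\delta\le4\delta/3$, so
that $\beta^2\le9\eps$. For $\xi\in\{\pm1\}^k$, consider the profile in which player 1
continues and both signs at table $i$ have mean $\xi_i\delta$. Its payoff exceeds
$\mu(p)$ by $\delta^2/2>2\eps$. Let $\mathbf Q$ be the uniform mixture over $\xi$ of
the $n$-hand laws.

Condition on the table of each hand, which has the same law under $P^n$ and
$\mathbf Q$. Under both laws the tables are then independent. At a table with $j$
hands, let $Z$ be the sum of the $2j$ signs. The likelihood ratio of $\mathbf Q$ to
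$P^n$ at that table is $\cosh(\beta Z)/\cosh^{2j}\beta$. So the table contributes
\[
 2j\log\cosh\beta-\E\log\cosh(\beta Z)\le\min\{j\beta^2,\ j^2\beta^4\}
\]
to the divergence. Here we used $\max\{0,y^2/2-y^4/12\}\le\log\cosh y\le y^2/2$,
$\E Z^2=2j$ and $\E Z^4\le12j^2$. The counts $j$ sum to $n$, and their squares have
expected sum at most $n+n^2/k$. By \eqref{eq:test},
\[
 L/4\le\min\{9n\eps,\ 81\eps^2(n+n^2/k)\}.
\]
Therefore $\E\tau\ge cL/\eps$ and $\E\tau\ge c\min\{L/\eps^2,\sqrt{NL}/\eps\}$, at a
profile whose gap is zero.

\paragraph{The term $\gamma L/\eps^2$.}
If $\eps>\gamma/1920$, this term is $O(L/\eps)$ and is already covered. Otherwise let
player 1 resign with probability $\gamma/2$, and keep all signs uniform. This profile
has gap $\gamma/4$ and $\sstar^2=\frac14\cdot\frac\gamma2(1-\frac\gamma2)\ge\gamma/16$.
Theorem~\ref{thm:local} applies and gives $\E\tau\ge c\gamma L/\eps^2$. The largest of
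the three lower bounds is at least a constant times the claimed expression. \qed

\subsection{Proof of Theorem~\ref{thm:hand}}

Use the sequence form \citep{stengel1996}. The law $P_{x,y}$ of a hand and its mean
payoff $\mu(x,y)$ are bilinear in the realization plans $x,y$ of the two players. Let
$(x,y)$ represent $p$, and let $(x+x',y+y')$ represent $p'$. By hypothesis, $x'$ and
$y'$ vanish wherever $x$ and $y$ do. So for small $\delta>0$, the vectors
$x\pm\delta x'$ and $y\pm\delta y'$ are realization plans with the same supports as $x$
and $y$.

Both signs are feasible and $p$ is an equilibrium, so $\mu(x',y)=\mu(x,y')=0$. Hence
$\chi:=\mu(x',y')=\mu(p')-\mu(p)\ne0$. Take $\delta^2=3\eps/|\chi|$. The two profiles
$(x+\delta x',y+\delta y')$ and $(x-\delta x',y-\delta y')$ have the same mean
$z=\mu(p)+\delta^2\chi$, and $|z-\mu(p)|=3\eps$. The average of their one-hand laws is
\[
 \bar P=P+\delta^2P_{x',y'} .
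\]
The signed measure $P_{x',y'}$ has total mass zero and vanishes outside the support of
$P$. Thus $\KL(P\|\bar P)\le C_p\eps^2$ for small $\eps$, where $C_p$ depends only on
the game, $p$ and $p'$.

The one-step supermartingale inequality for $M_t(z)$ holds under both profiles, after
every sequence of hands in their common support. It is linear in the law of the next
hand, so $M_t(z)$ is also a supermartingale for i.i.d.\ hands from $\bar P$. On
$\mathcal A$ the value $z$ has been excluded by time $n$. Ville's inequality therefore
gives $\bar P^n(\mathcal A)\le\alpha$. By \eqref{eq:test}, $nC_p\eps^2\ge L/4$. \qed

\end{document}
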